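# Kernel Regression under Finitely Lifted Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods are motivated by the idea that similar inputs have similar outputs, but they are analyzed under a bound on an RKHS norm. The theory of spectrally transformed kernel regression (STKR) reconciles the two by lifting the kernel metric from points to measures, where the Lipschitz constant becomes the RKHS norm. This work asks how much of that lift is needed: what can be learned if the Lipschitz condition holds only for measures on $k+1$ points? First, we show that this condition bounds a spectrally transformed norm, with the transformation shifted by an explicit constant. As a result, STKR keeps its full rate once $k$ reaches the effective dimension. Second, we bound the worst-case minimax risk from both sides for every spectrum, every $k$ and every sample size $n$. For eigenvalues decaying like $i^{-a}$ with $a>1$, it has order
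$$n^{-\frac{a}{a+1}}+k^{-a}\big[\log(e+n/k^{a+1})\big]^{1-a}.$$
Third, we prove a lower bound for every kernel on a finite set, and find the exact rate for Sobolev kernels on tori.

## 1 Introduction

A kernel is usually chosen to express which inputs should have similar outputs. The literal meaning of this is that the target is Lipschitz in the kernel metric, or in a diffusion distance derived from it (Coifman & Lafon, 2006). The guarantees for kernel regression assume much more, namely that the target lies in a reproducing kernel Hilbert space (RKHS) or one of its power spaces (Caponnetto & De Vito, 2007; Fischer & Steinwart, 2020).

Zhai et al. (2024) connect these two notions. They extend the diffusion distance from points to signed measures, and their Proposition 1 identifies the resulting Lipschitz constant with the RKHS norm. This identity is the starting point of their derivation of STKR. However, the extension replaces a condition on pairs of points by a condition on arbitrarily many points at once. *How many points does the condition have to involve?*

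We write $\mathrm{Lip}_k$ for the Lipschitz constant over probability measures that live on a common set of $k+1$ points. It is the ordinary Lipschitz constant at $k=1$ and the RKHS norm at $k=\infty$. Both endpoints are well studied, and they are far apart: the rate can be logarithmic at the first (Meister, 2016; Adcock et al., 2025; Liu, 2026) and is polynomial at the second. We know of no statistical result between them, and we give three.

The first is a *spectral inequality* (Theorem 1). A bound on $\mathrm{Lip}_k$ implies a bound on the RKHS norm with every eigenvalue increased by a constant $\rho_k$. This constant is the ridge at which the effective dimension is about $k$. For eigenvalues $O(i^{-a})$, STKR therefore attains the RKHS rate as soon as $k\gtrsim n^{1/(a+1)}$ (Theorem 2), although the target may lie in no power space. A dimension-free Helly argument (Adiprasito et al., 2020) would require $k\gtrsim n^{a/(a+1)}$.

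The second, and the main one, is the *minimax risk for every spectrum* (Theorem 3). Up to constant factors in the risk and in $k$, the cost of stopping the lift at order $k$ is given by one scalar equation. This shows that the threshold above is necessary. Below it, an estimator that leaves the span of the eigenfunctions beats every spectral transformation, by an exact power of a logarithm.

The third concerns *individual kernels*. Under polynomial decay the same threshold holds for every kernel on $M$ points, up to a factor $\log M$ (Theorem 4). On a torus, each added point first buys one derivative, and later only shrinks a Hölder radius (Theorem 5).

Section 6 lists limitations. Appendix A discusses related work and credits the tools we borrow, and Appendix B contains all proofs.

## 2 From Lipschitz Smoothness to the RKHS Norm

Let $\mathcal X$ be a compact metric space, and $P$ a Borel probability measure with full support. Write $\|\cdot\|_P$ for the norm of $L^2(P)$. A base kernel with eigenpairs $(\lambda_i,\psi_i)$ and a transformation $s$ define the spectrally transformed kernel
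$$K_s(x,x')=\sum_i s_i\psi_i(x)\psi_i(x'),\qquad s_i=s(\lambda_i),\quad s_1\ge s_2\ge\dots\ge0 .$$
We require only that:

(i) $K_s$ is continuous and positive semidefinite, with $K_s(x,x)\le\kappa^2$;

(ii) $K_s$ is centered, meaning $\int K_s(x,\cdot)\,dP(x)=0$.

Let $\mathcal H$ be its RKHS, $\phi(x)=K_s(x,\cdot)$ its feature map, and $T$ its integral operator on $L^2(P)$. The *effective dimension* at ridge $\beta$ is $\mathcal N(\beta)=\sum_i s_i/(s_i+\beta)$.

### 2.1 Finitely Lifted Smoothness

For a signed measure $\mu=\sum_l\mu_l\delta_{x_l}$, write $\mu(f)=\sum_l\mu_lf(x_l)$ and $\mu(\phi)=\sum_l\mu_l\phi(x_l)$. For $k\ge1$, define $\mathrm{Lip}_k(f)$ as the least $L\in[0,\infty]$ such that
$$|\mu(f)|\le L\,\|\mu(\phi)\|_{\mathcal H}\quad\text{for all $\mu$ with total mass $0$ and at most $k+1$ atoms.}$$
Up to scaling, these $\mu$ are the differences of two probability measures on a common set of $k+1$ points.

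By the Riesz theorem, $\mathrm{Lip}_k(f)\le L$ means that on any $k+1$ points, $f$ equals a constant plus a function of RKHS norm at most $L$. In the same way, $\mathrm{Lip}_\infty(f):=\sup_k\mathrm{Lip}_k(f)$ equals $\|f-\mathbb Ef\|_{\mathcal H}$, the fully lifted constant of Zhai et al. (2024). The classes
$$\mathcal F_k=\{f:\ \mathbb Ef=0,\ \mathrm{Lip}_k(f)\le1\}$$
thus decrease from the Lipschitz ball $\mathcal F_1$ to the RKHS ball $\mathcal F_\infty$. They are convex and symmetric, and their members are continuous and bounded by $2\kappa$.

> **Problem.** We observe $n$ i.i.d. pairs with $x\sim P$ and $y=f^*(x)+\xi$, where $f^*\in\mathcal F_k$. The noise satisfies $\mathbb E[\xi\mid x]=0$ and $\mathbb E[|\xi|^r\mid x]\le\frac12r!\,\sigma^r$ for integers $r\ge2$. Determine
> $$\mathcal R_{n,k}(K_s)=\inf_{\hat f}\ \sup_{f^*,\,\xi}\ \mathbb E\|\hat f-f^*\|_P^2 .$$

The estimator may use $K_s$, $P$ and $k$. Our lower bounds, which use $N(0,\sigma^2)$ noise, therefore hold with any amount of unlabeled data.

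### 2.2 A Finite Lift Shifts the Spectral Transformation

Let $e_j$ be the $j$-th elementary symmetric function of $(s_i)$. Put $\rho_k=e_k/e_{k-1}$ if $K_s$ has rank at least $k$, and $\rho_k=0$ otherwise.

> **Theorem 1.** If $K_s$ has rank less than $k$, then $\mathcal F_k=\mathcal F_\infty$. Otherwise $k-1\le\mathcal N(\rho_k)\le k$, and every $f\in L^2(P)$ with mean zero satisfies
> $$\langle f,(T+\rho_k)^{-1}f\rangle_P\le\mathrm{Lip}_k(f)^2. \tag{1}$$
> In both cases, for all $f\in\mathcal F_k$ and $\beta>0$,
> $$\min_{h\in\mathcal H}\big\{\|f-h\|_P^2+\beta\|h\|_{\mathcal H}^2\big\}\le\max\{\beta,\rho_k\}. \tag{2}$$

The left side of (1) is the squared norm for the transformation $s(\lambda)+\rho_k$. This transformation is positive at $\lambda=0$, so it admits functions orthogonal to the whole RKHS. Such functions do occur, and (1) is tight up to the factor $k/(k+1)$:

**Proposition 1.** *For every $k\ge1$ and $\tau>0$ there is a kernel with $K_s(x,x)=2k\tau$ and with $2k$ nonzero eigenvalues, all equal to $\tau$, for which some $f\in\mathcal F_k$ is orthogonal to $\mathcal H$ in $L^2(P)$ and has $\|f\|_P^2=\tau=\frac{k}{k+1}\rho_k$.*

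The remaining sections proceed as follows.

(a) Section 3 analyzes STKR, which does not use the order $k$.

(b) Section 4 finds the best possible risk when $k$ is known.

(c) Section 5 replaces the worst kernel with a given one.

**Notation.** The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\kappa$ and $\sigma$.

## 3 Order-agnostic: STKR under a Finite Lift

➢ **Method:** We use STKR without modification:
$$\tilde f=\arg\min_{h\in\mathcal H}\Big\{\frac1n\sum_{l=1}^n(h(x_l)-y_l)^2+\beta\|h\|_{\mathcal H}^2\Big\}.$$

➢ **Results overview:** Let $\beta_n$ solve $\mathcal N(\beta_n)=n\beta_n$, and let $k_n=\mathcal N(\beta_n)$. These are the usual rate and effective dimension for $n$ samples. Orders above $k_n+1$ make no difference to the guarantee.

> **Theorem 2.** For every $f^*\in\mathcal F_k$ and $\beta>0$,
> $$\mathbb E\|\tilde f-f^*\|_P^2\le\Big(1+\frac{\kappa^2}{n\beta}\Big)^2\Big[\max\{\beta,\rho_k\}+\frac{\sigma^2\mathcal N(\beta)}{n}\Big].$$
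> Moreover, $\rho_k\le\beta$ whenever $k\ge\mathcal N(\beta)+1$.

*Remark.* If $s_i=O(i^{-a})$ with $a>1$, then $\mathcal N(\beta)=O(\beta^{-1/a})$, so $\rho_k=O(k^{-a})$. The usual choice $\beta=n^{-a/(a+1)}$ gives risk $O(n^{-a/(a+1)}+k^{-a})$ for all $k$ at once. The first term is the rate that Zhai et al. (2024, Theorem 2) obtain for $f^*\in\mathcal H$. For polynomial $s$, their Theorem 3 compares $\tilde f$ with a predictor computed from unlabeled samples. It assumes nothing about $f^*$, so it applies here unchanged.

## 4 Order-aware: The Minimax Risk for Every Spectrum

Fix a *profile* $1=t_1\ge t_2\ge\dots\ge0$ with $\sum_it_i\le\kappa^2$. Let $\mathcal K(t)$ contain all $(\mathcal X,P,K_s)$ that satisfy (i), (ii) and
$$\sum_{i\ge j}s_i\le\sum_{i\ge j}t_i\qquad\text{for all }j\ge1.$$
In words, $t$ bounds the reconstruction error of kernel PCA in every dimension. For $t_i=i^{-a}$ this is equivalent to $s_i=O(i^{-a})$, up to constants. Let $\mathcal R_{n,k}(t)$ be the supremum of $\mathcal R_{n,k}(K_s)$ over $\mathcal K(t)$.

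In this section, $\beta_n$ and $k_n$ are computed from $\mathcal N_t(\beta)=\sum_it_i/(t_i+\beta)$. For real $u>0$, define
$$\Lambda_u(\theta)=\sum_{i\ge u}\log(1+t_i/\theta).$$

➢ **Method:** We run least squares over a net of $\mathcal F_k$ in $L^2(P)$. The size of the net is controlled by the following estimate.

**Proposition 2.** *Take any kernel in $\mathcal K(t)$, any $k\ge1$ and $\theta>0$, and let $W=1+\Lambda_{k/3}(\theta)/k$. There are a subspace $V$ with $\dim V\le k$ and a finite set $E$ with $\log|E|\le ke^{CW}$, such that every $f\in\mathcal F_k$ is within $C\sqrt{\theta W}$ of $V+E$ in $L^2(P)$.*

The reason is a packing argument. If $\mathcal F_k$ shatters $D$ points, then the sums of about $k$ of their feature vectors form a large separated set. These sums must fit in an ellipsoid of log-volume about $\Lambda$, which forces $k\log(D/k)\lesssim k+\Lambda$.

➢ **Results overview:** Let $\theta_{n,u}$ be the positive root of
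$$\Lambda_u(\theta)=u\log\Big(1+\frac{n\theta}{u}\Big),\qquad\text{and put}\qquad\Phi_n(u)=\theta_{n,u}\log\Big(1+\frac{n\theta_{n,u}}{u}\Big). \tag{3}$$
The root is unique because the two sides are monotone in opposite directions. If $\Lambda_u\equiv0$, set $\theta_{n,u}=\Phi_n(u)=0$. Both quantities are nonincreasing in $u$. The risk is the RKHS rate plus $\Phi_n$.

> **Theorem 3.** There is $C=C(\kappa,\sigma)$ such that for every profile $t$ and all $n,k\ge1$,
> $$C^{-1}\big[\beta_n+\Phi_n(Ck)\big]\ \le\ \mathcal R_{n,k}(t)\ \le\ C\big[\beta_n+\Phi_n(k/C)\big].$$

The theorem needs neither regular eigenvalues nor bounded eigenfunctions. For the standard profiles it is explicit.

**Corollary 3.** *(a) If $t_i=i^{-a}$ with $a>1$, then uniformly in $n,k\ge1$, with constants that also depend on $a$,*
$$\mathcal R_{n,k}(t)\asymp n^{-\frac a{a+1}}+k^{-a}\big[\log(e+n/k^{a+1})\big]^{1-a}.$$
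*(b) For the same profile, the best worst-case risk among estimators with values in $\mathcal H+\mathbb R$ has order $n^{-a/(a+1)}+k^{-a}$, and STKR attains it.*

*(c) If $t_i=e^{1-i}$, then $\log(1/\mathcal R_{n,k}(t))\asymp\sqrt{k\log n}$ for large $n$ and $1\le k\le\log n$.*

*Remark.* By (a), the RKHS rate is attainable if and only if $k\gtrsim n^{1/(a+1)}$, and every fixed $k$ has the same rate in $n$ as $k=1$. The lower bound in (b) covers kernel PCA and every transformation with $s(0)=0$. These methods are minimax optimal from the threshold upward. Below it, the best of them loses exactly the factor $[\log(e+n/k^{a+1})]^{a-1}$.

## 5 Individual Kernels: Graphs and Tori

The spectrum alone cannot determine the risk of a given kernel. For example, suppose that $\phi(\mathcal X)$ is convex. Then $\mathrm{Lip}_2(f)<\infty$ makes $f$ affine in $\phi$, and replacing measures by their barycenters gives $\mathcal F_2=\mathcal F_\infty$. On a finite set, such as the nodes of a graph, the extent of such a collapse is limited.

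> **Theorem 4.** If $|\mathcal X|=M\ge2$, then for every $K_s$ and all $n,k\ge1$,
> $$\mathcal R_{n,k}(K_s)\ge\frac{\sigma^2}{192\,n}\,\mathcal N\Big(\frac{33\,\sigma^2k\log M}{n}\Big).$$

*Remark.* Suppose that $\sigma=1$, $n\le M$, and $s_i\asymp i^{-a}$ for $i<M$. For $k\log M\le k_n$, this bound has order $\beta_n\,(k_n/(k\log M))^{1/a}$. Together with Theorem 2, it places the critical order of every such kernel between $k_n/\log M$ and $k_n$, up to constants.

Now let $P$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$, and consider the Sobolev kernel $K_s(x,x')=\sum_{\omega\in\mathbb Z^d\setminus\{0\}}|\omega|^{-2r}e^{2\pi\mathrm i\,\omega\cdot(x-x')}$.

> **Theorem 5.** Suppose that $\alpha=r-d/2$ is positive and not an integer, and let $\gamma=\min\{k,\alpha\}$. Uniformly in $n,k\ge1$, with constants depending on $r,d,\sigma$,
> $$\mathcal R_{n,k}(K_s)\asymp n^{-\frac{2r}{2r+d}}+k^{-\frac{d}{2\gamma+d}}\,n^{-\frac{2\gamma}{2\gamma+d}}.$$

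There are three regimes.

(a) For $k<\alpha$, the rate is that of a function with $k$ derivatives. Taking $p$ diffusion steps multiplies $r$ by $p$, and does not improve this rate.

(b) For $\alpha<k\ll k_n\asymp n^{d/(2r+d)}$, the rate is that of a Hölder ball of smoothness $\alpha$ and radius $k^{-1/2}$.

(c) For $k\gtrsim k_n$, it is the RKHS rate.

## 6 Conclusion

The step from Lipschitz smoothness to the RKHS norm carries real statistical content, and the order of the lift measures it. Kernel regression uses the lift only up to the effective dimension. Below that order, equation (3) describes what the best estimator can still achieve.

**Limitations and open problems.** The estimator behind Theorem 3 uses $P$ and $k$, and is not computationally efficient. For irregular spectra, the constant factor in $k$ can leave a gap between the two sides of that theorem. All bounds are in expectation, and we report no experiments. Two questions remain open. (i) Can a polynomial-time method achieve the logarithmic gain over STKR when $k$ grows with $n$? (ii) Which geometric property of $\phi(\mathcal X)$ determines the risk of an individual kernel?

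# Appendix

## A Related Work

### A.1 Smoothness on Finite Subsets

A function lies in the unit ball of $\mathcal H$ exactly when $K_s-f\otimes f$ is positive semidefinite (Aronszajn, 1950). Modulo constants, $\mathcal F_k$ asks for this only on sets of $k+1$ points. Fiedler (2023) surveys Lipschitz continuity in an RKHS. For $C^m$ norms on Euclidean space, a bounded number of points suffices (Fefferman, 2005).

Blekherman et al. (2020) observe that a matrix whose $k\times k$ principal submatrices are positive semidefinite has a spectrum with $e_k\ge0$. Theorem 1 applies that idea to a rank-one perturbation. Lemma 4 is the classical identity behind volume sampling (Deshpande et al., 2006; Belhadji et al., 2020), which is known to act as an implicit ridge (Mutný et al., 2020; Fanuel et al., 2021). Lemma 8 is a dimension-free Helly statement in the spirit of Adiprasito et al. (2020). Alone, it gives a squared approximation error $O(1/k)$ whatever the spectrum.

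### A.2 Statistical Theory at the Two Endpoints

Optimal rates for misspecified kernel regression assume that the target lies in a power space (Fischer & Steinwart, 2020; Zhang et al., 2023). By Proposition 1, this can fail on $\mathcal F_k$ for every finite $k$. Lipschitz regression in high or infinite dimension is studied by Meister (2016), Adcock et al. (2025), Bizeul & Klartag (2025) and Liu (2026). We claim no novelty for the rates at $k=1$ or $k=\infty$.

Several techniques below are borrowed. The leave-one-out argument is from Zhang (2003) and Mourtada & Rosasco (2022). Lemma 5 reweights by leverage scores as in Bach (2017), and its greedy step follows Wenzel et al. (2021, Lemma 6). Its packing step and Lemma 7 are real analogues of the Hamming and Gilbert–Varshamov bounds, the latter using the net argument of Baraniuk et al. (2008). Theorem 4 adapts the Bayes risk bound of Opper & Vivarelli (1999).

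## B Proofs

We use four published results.

**(F1)** (Mendelson & Vershynin, 2003, Theorem 1.) A class $\mathcal G$ *$\delta$-shatters* $x_1,\dots,x_D$ if there are levels $b_l$ such that, for all signs $\epsilon_l$, some $g\in\mathcal G$ has $\epsilon_l(g(x_l)-b_l)\ge\delta$ for every $l$. Let $\mathrm{fat}_\delta(\mathcal G)$ be the largest such $D$. Suppose that $|g|\le B$ for all $g\in\mathcal G$, that $Q$ is a probability measure, and that $0<\varepsilon<B$. Then the $\varepsilon$-covering number of $\mathcal G$ in $L^2(Q)$ is at most $(2B/\varepsilon)^{C\,\mathrm{fat}_{c\varepsilon}(\mathcal G)}$, with absolute constants.

**(F2)** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Let $g_1,\dots,g_D$ have disjoint supports and $\|g_l\|_P^2=v$. If all sums $\sum_l\pm g_l$ lie in $\mathcal F_k$, then $\mathcal R_{n,k}(K_s)\ge cD\min\{v,\sigma^2/n\}$. To obtain this form, shrink the $g_l$ until $v\le\sigma^2/n$. Neighboring hypotheses then have Kullback–Leibler divergence at most $2$.

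**(F3)** (Ball, 1986.) If the $\zeta_l$ are independent and uniform on $[-1,1]$, and $\sum_l\mu_l^2=1$, then $\sum_l\mu_l\zeta_l$ has density at most $1/\sqrt2$.

**(F4)** (Kergin interpolation; Micchelli, 1980.) Let $f$ be $C^k$ on the unit cube, and let $x_0,\dots,x_k$ lie in the cube. Some polynomial of degree at most $k$ agrees with $f$ at these points and has coefficients bounded by $C(k,d)\|f\|_{C^k}$.

For a bounded measurable map $\chi$ from $\mathcal X$ to a separable Hilbert space, write $\Sigma_\chi=\mathbb E[\chi\otimes\chi]$. Let $e_m(\Sigma_\chi)$ be the $m$-th elementary symmetric function of its eigenvalues.

### B.1 Proof of Theorem 1

**Lemma 4.** *For i.i.d. $x_l\sim P$,*
$$\mathbb E\det\mathrm{Gram}\big(\chi(x_1),\dots,\chi(x_m)\big)=m!\,e_m(\Sigma_\chi).$$
*If $\mathbb E\chi=0$, then also*
$$\mathbb E\det\mathrm{Gram}\big(\chi(x_1)-\chi(x_0),\dots,\chi(x_m)-\chi(x_0)\big)=(m+1)!\,e_m(\Sigma_\chi).$$

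*Proof.* In an eigenbasis of $\Sigma_\chi$, the coordinates $\chi_i$ are orthogonal in $L^2(P)$. By Cauchy–Binet, the first determinant is $\sum_{|J|=m}\det[\chi_i(x_l)]_{i\in J,\,l\le m}^2$. The term $J$ has mean $m!\prod_{i\in J}\|\chi_i\|_P^2$.

For the second identity, apply the first to the map $(\chi,z)$, with $z$ a scalar, at $m+1$ points. Subtract row and column $0$ from the others, and compare the coefficients of $z^2$. ∎

Suppose first that the rank is less than $k$. By centering, the differences $\phi(x)-\phi(x')$ span $\mathcal H$. Choose a set $S$ of at most $k$ points whose differences span it. For $f\in\mathcal F_k$, there is a unique $h\in\mathcal H$ with $f-h$ constant on $S$, and $\|h\|_{\mathcal H}\le1$. Interpolating on $S\cup\{x\}$ must give the same $h$. So $f-h$ is constant on $\mathcal X$, and hence zero.

Now let the rank be at least $k$, and let $L=\mathrm{Lip}_k(f)<\infty$. Given $x_0,\dots,x_k$, let $G$ be the Gram matrix of the vectors $\phi(x_l)-\phi(x_0)$, and let $v_l=f(x_l)-f(x_0)$, for $1\le l\le k$. The definition of $L$ gives $vv^\top\preceq L^2G$, so
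$$\det(G+vv^\top)\le(1+L^2)\det G.$$
Indeed, $v^\top G^{-1}v\le L^2$ if $G$ is invertible, and both sides vanish otherwise.

Take expectations using Lemma 4. The operator $\Sigma_{(\phi,f)}$ has the same nonzero eigenvalues as $T+f\otimes f$, so $e_k(T+f\otimes f)\le(1+L^2)e_k$.

Write $f=\sum_{s_i>0}f_i\psi_i+f_\perp$. Let $e_j^{(i)}$ be $e_j$ with $s_i$ omitted, and $e^{(i)}_{-1}=0$. Reading off the coefficient of $z^k$ in
$$\det\big(1+z(T+f\otimes f)\big)=\det(1+zT)\big(1+z\langle f,(1+zT)^{-1}f\rangle_P\big),$$
we obtain
$$\sum_if_i^2\,e^{(i)}_{k-1}+\|f_\perp\|_P^2\,e_{k-1}\le L^2e_k. \tag{4}$$

Next, we claim that
$$\frac{e^{(i)}_{k-2}}{e_{k-1}}\le\frac1{s_i+\rho_k}\le\frac{e^{(i)}_{k-1}}{e_k}. \tag{5}$$
After substituting $e_j=e_j^{(i)}+s_ie_{j-1}^{(i)}$, both inequalities follow from Newton's inequality $e_k^{(i)}e_{k-2}^{(i)}\le(e_{k-1}^{(i)})^2$.

Combining (4) and (5) proves (1). Multiply (5) by $s_i$ and sum, using $\sum_is_ie_{j-1}^{(i)}=je_j$. This gives $k-1\le\mathcal N(\rho_k)\le k$.

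Finally, (2) is immediate when $\rho_k=0$. Otherwise the minimum equals $\beta\langle f,(T+\beta)^{-1}f\rangle_P$, and $\frac{\beta}{z+\beta}\le\frac{\max\{\beta,\rho_k\}}{z+\rho_k}$ for all $z\ge0$. ∎

### B.2 Proof of Proposition 1

Let $P$ be uniform on $\{\pm1\}\times\{0,\dots,k\}$, and define
$$K_s\big((\epsilon,i),(\epsilon',j)\big)=2\tau\,\mathbf 1_{\epsilon=\epsilon'}\big((k+1)\mathbf 1_{i=j}-1\big),\qquad f(\epsilon,i)=\epsilon\sqrt\tau.$$
Then $T$ is $\tau$ times the projection onto the functions with mean zero on each half. Thus $f\perp\mathcal H$, and $\rho_k=\tau\binom{2k}{k}/\binom{2k}{k-1}=\tau(k+1)/k$.

Let $\mu$ have at most $k+1$ atoms, with masses $u$ and $-u$ on the two halves. Then $(k+1)\|\mu\|_2^2\ge\|\mu\|_1^2\ge4u^2$. Therefore
$$\|\mu(\phi)\|_{\mathcal H}^2=2\tau\big((k+1)\|\mu\|_2^2-2u^2\big)\ge4\tau u^2=\mu(f)^2. \qquad∎$$

### B.3 Proof of Theorem 2

Let $x_{n+1}\sim P$ be a test point, and $\phi_l=\phi(x_l)$. For $j\in\{n,n+1\}$, put $S_j=\sum_{l\le j}\phi_l\otimes\phi_l$ and $R_j=(S_j+n\beta)^{-1}$. Let $b=1+\kappa^2/(n\beta)$ and $q=\langle\phi_{n+1},R_n\phi_{n+1}\rangle$, so that $1+q\le b$.

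*Variance.* Given the inputs, $\tilde f(x_{n+1})$ has variance at most $\sigma^2\langle\phi_{n+1},R_nS_nR_n\phi_{n+1}\rangle\le\sigma^2q$. By Sherman–Morrison, $q=(1+q)\langle\phi_{n+1},R_{n+1}\phi_{n+1}\rangle$. Exchangeability and the concavity of $S\mapsto\mathrm{Tr}\,S(S+n\beta)^{-1}$ give
$$\mathbb Eq\le\frac b{n+1}\,\mathbb E\,\mathrm{Tr}(S_{n+1}R_{n+1})\le b\sum_i\frac{s_i}{(n+1)s_i+n\beta}\le\frac{b\,\mathcal N(\beta)}n.$$

*Bias.* Let $g_j$ minimize $\sum_{l\le j}(h-f^*)(x_l)^2+n\beta\|h\|_{\mathcal H}^2$ over $h\in\mathcal H$. The conditional mean of $\tilde f$ is $g_n$. Sherman–Morrison gives $(g_n-f^*)(x_{n+1})=(1+q)(g_{n+1}-f^*)(x_{n+1})$. By exchangeability and the optimality of $g_{n+1}$, every $h\in\mathcal H$ satisfies
$$\mathbb E(g_n-f^*)(x_{n+1})^2\le\frac{b^2}{n+1}\,\mathbb E\sum_{l\le n+1}(g_{n+1}-f^*)(x_l)^2\le b^2\big(\|h-f^*\|_P^2+\beta\|h\|_{\mathcal H}^2\big).$$
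Now apply (2). The last claim holds because $\mathcal N$ is strictly decreasing, and either $\rho_k=0$ or $\mathcal N(\rho_k)\ge k-1$. ∎

### B.4 Proof of Proposition 2

We first compare a kernel in $\mathcal K(t)$ with its profile. Let $F(z)$ be $z/(z+\theta)$ or $\log(1+z/\theta)$. Concavity gives $F(s_i)-F(t_i)\le F'(t_i)(s_i-t_i)$. The weights $F'(t_i)$ are nonnegative, bounded and nondecreasing in $i$. Summation by parts therefore gives
$$\sum_{i\ge j}F(s_i)\le\sum_{i\ge j}F(t_i)\qquad(j\ge1). \tag{6}$$

Let $\mathcal G_q(\chi)$ be the class of measurable $g$ such that $|\mu(g)|\le\|\mu(\chi)\|$ for every $\mu$ with at most $q$ atoms, of any total mass.

**Lemma 5.** *Let $q\ge2$, $\theta>0$, $I=\log\det(1+\Sigma_\chi/\theta)$ and $w=1+I/q$. Then $\mathcal G_q(\chi)$ is covered by $\exp(qe^{Cw})$ balls of radius $C\sqrt{\theta w}$ in $L^2(P)$, where $C$ is absolute.*

*Proof.* We may assume $\Sigma_\chi\ne0$. Let $A=(1+\Sigma_\chi/\theta)^{1/2}$, and let $\mathbb B$ be the unit ball.

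*Step 1: $A\mathbb B$ is covered by $e^{3I}$ balls of radius $2$.* Let $U$ be spanned by the eigenvectors of $\Sigma_\chi$ with eigenvalue at least $\theta$. Then $\dim U\le I/\log2$, and $A\mathbb B\cap U$ contains the unit ball of $U$. By volume comparison, $A\mathbb B\cap U$ has a $1$-net of size at most $3^{\dim U}e^{I/2}\le e^{3I}$. On $U^\perp$ we have $\|A\|\le\sqrt2$, which proves the claim.

In $L^2(P)$, the linear functions $\langle v,\chi\rangle$ with $\|v\|\le1$ form an isometric copy of $\Sigma_\chi^{1/2}\mathbb B\subset\sqrt\theta A\mathbb B$. So they are covered by $e^{3I}$ balls of radius $2\sqrt\theta$.

*Step 2: reweighting.* Let $\ell(x)=\|A^{-1}\chi(x)\|$. Then $\mathbb E\ell^2=\theta\,\mathrm{Tr}\,\Sigma_\chi(\Sigma_\chi+\theta)^{-1}\le\theta I\le\theta qw$. Discard the points with $\ell=0$, where every $g\in\mathcal G_q(\chi)$ vanishes. Put
$$\tilde\chi=\chi/\ell,\qquad dQ=\ell^2\,dP/\mathbb E\ell^2,\qquad\mathcal G=\mathcal G_q(\tilde\chi).$$
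Then $\tilde\chi(x)=Az(x)$ for a unit vector $z(x)$, and $g/\ell\in\mathcal G$ for all $g\in\mathcal G_q(\chi)$. Also, $\|\ell g\|_P\le\sqrt{\theta qw}\,\|g\|_Q$ for every function $g$.

*Step 3: $\mathrm{fat}_\delta(\mathcal G)\le qe^{18w}$ for $\delta=10/\sqrt q$.* Suppose that $D$ points are $\delta$-shattered, and let $\mu$ be supported on at most $q$ of them. Test $\mu$ against the difference of the two functions that realize its sign pattern and the opposite pattern. This gives
$$\|\mu(\tilde\chi)\|\ge\delta\|\mu\|_1. \tag{7}$$

Let $m=\lfloor q/2\rfloor\ge q/3$. We may assume $D\ge m$, and form $m$ disjoint groups of $b=\lfloor D/m\rfloor$ points. Consider the $(2b)^m$ measures that put weight $\pm1$ on one point of each group.

The average of $\|\mu(z)\|^2$ over these measures is $m$, so at least half of them have $\mu(\tilde\chi)\in\sqrt{2m}\,A\mathbb B$. By Step 1, at least $\frac12(2b)^me^{-3I}$ of them have $\mu(\tilde\chi)$ in one ball of radius $2\sqrt{2m}$.

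If two of the latter differ in $j$ groups, their difference has $\ell_1$ norm $2j$ and at most $q$ atoms. By (7), $j\le2\sqrt{2m}/\delta\le m/2$. At most $2^m(2b)^{m/2}$ measures differ from a fixed one in so few groups. Hence
$$\tfrac12(2b)^me^{-3I}\le2^m(2b)^{m/2}.$$
This yields $2b\le16e^{18I/q}$, and $D\le2bm\le qe^{18w}$.

*Step 4: each $g\in\mathcal G$ is uniformly within $B=e^w/\sqrt q$ of some $\langle v,\tilde\chi\rangle$ with $\|v\|\le1$.* Suppose not, and start from $v_0=0$. For $j=1,\dots,q$, choose $x_j$ with $|g(x_j)-\langle v_{j-1},\tilde\chi(x_j)\rangle|>B$. Let $v_j$ be the vector of minimum norm that interpolates $g$ at $x_1,\dots,x_j$. It exists and has norm at most $1$, because $g\in\mathcal G$.

Let $p_j$ be the distance from $\tilde\chi(x_j)$ to the span of its predecessors. The vector $v_j-v_{j-1}$ is orthogonal to that span, so $p_j\|v_j-v_{j-1}\|>B$. The product $\prod_jp_j^2$ is the Gram determinant of the vectors $Az(x_j)$. Since $A\succeq1$ and the $z(x_j)$ are unit vectors, it is at most $\det A^2=e^I$. Pythagoras and the AM–GM inequality give the contradiction
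$$1\ge\|v_q\|^2\ge B^2\sum_jp_j^{-2}\ge B^2q\,e^{-I/q}>1.$$

*Step 5: covering.* The remainders in Step 4 are bounded by $B$ and lie in $2\mathcal G$. By (F1) and Step 3, they are covered in $L^2(Q)$ by $\exp(Cwqe^{18w})$ balls of radius $C/\sqrt q$. Multiply by $\ell$ to return to $L^2(P)$, and add the cover of the linear functions from Step 1. ∎

It remains to remove the leading eigenvalues from $I$, which we do by spending half of the atoms. If $K_s$ has rank less than $k$, take $V=\mathcal H$ and $E=\{0\}$, by Theorem 1. Otherwise let $\chi=(\phi,1)$. By centering, $\Sigma_\chi$ has eigenvalues $s_0:=1,s_1,s_2,\dots$.

Let $f\in\mathcal F_k$, and let $\mu$ have mass $u$ and at most $k+1$ atoms. Subtracting mass $u$ at one of its atoms gives $|\mu(f)|\le\|\mu(\phi)\|_{\mathcal H}+3\kappa|u|$. Hence $\mathcal F_k\subset C\,\mathcal G_{k+1}(\chi)$.

Put $j=\lfloor k/2\rfloor$ and $q=k+1-j\ge2$. Take points $x_1,\dots,x_j$ with linearly independent $\chi(x_l)$, and project $\chi$ orthogonally off their span:
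$$\chi'(x)=\chi(x)-\sum_{l\le j}a_l(x)\chi(x_l).$$
Let $V=\mathrm{span}\{a_1,\dots,a_j\}$ and $f'=f-\sum_lf(x_l)a_l$. If $\mu$ has at most $q$ atoms, then $\mu'=\mu-\sum_l\mu(a_l)\delta_{x_l}$ has at most $k+1$. Since $\mu'(f)=\mu(f')$ and $\mu'(\chi)=\mu(\chi')$, we get $f'\in C\,\mathcal G_q(\chi')$.

Draw $x_1,\dots,x_j$ with density proportional to their Gram determinant, relative to $P^j$. The Gram determinant of $\chi$ at $j+m$ points equals that at the first $j$ points times the Gram determinant of $\chi'$ at the other $m$. Lemma 4 therefore gives
$$\mathbb E\,e_m(\Sigma_{\chi'})=\binom{j+m}{m}\frac{e_{j+m}(\Sigma_\chi)}{e_j(\Sigma_\chi)}\le2^{j+m}\,e_m(s_j,s_{j+1},\dots).$$
For the inequality, split each set of $j+m$ indices into its $j$ smallest elements and the rest.

Multiply by $\theta^{-m}$ and sum over $m$. It follows that some choice of the points has
$$\log\det(1+\Sigma_{\chi'}/\theta)\le j+2\sum_{i\ge j}\log(1+s_i/\theta)\le k+4\Lambda_{k/3}(\theta).$$
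The last step uses (6), together with $j\ge k/3$ if $k\ge2$, and with $s_0=t_1$ if $k=1$. Since $k/2\le q\le2k$, Lemma 5 applies to $\chi'$ with $w\le8W$ and provides $E$. ∎

### B.5 Proof of Theorem 3: Upper Bound

**Lemma 6.** *Suppose that every member of $\mathcal F_k$ is within $\varepsilon$ of $V+E$, where $\dim V\le k$ and $\varepsilon^2\ge k/n$. Then $\mathcal R_{n,k}(K_s)\le C(\varepsilon^2+n^{-1}\log|E|)$.*

*Proof.* Let $\mathcal M$ be a maximal $3\varepsilon$-separated subset of $\mathcal F_k$. The approximants of its members in $V+E$ are $\varepsilon$-separated. By volume comparison in each translate of $V$, at most $|E|(2j+3)^k$ members lie within $j\varepsilon$ of $f^*$. In particular, $\mathcal M$ is finite.

Let $\hat g\in\mathcal M$ minimize $Z_g=\sum_l[(y_l-g(x_l))^2-(y_l-f^*(x_l))^2]$. Write $\Delta=g-f^*$, so $|\Delta|\le4\kappa$. For a small constant $\eta=\eta(\kappa,\sigma)$, the moment condition gives $\mathbb E[e^{2\eta\Delta\xi}\mid x]\le e^{4\eta^2\sigma^2\Delta^2}$, and hence $\mathbb Ee^{-\eta Z_g}\le e^{-\eta n\|\Delta\|_P^2/2}$. Using $n\varepsilon^2\ge k$,
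$$\mathbb E\,e^{\eta n\|\hat g-f^*\|_P^2/4-\eta Z_{\hat g}}\le\sum_{g\in\mathcal M}e^{-\eta n\|g-f^*\|_P^2/4}\le|E|\sum_{j\ge1}\big[(2j+3)e^{-\eta(j-1)^2/4}\big]^k\le|E|\,C^k.$$
Comparing with the member of $\mathcal M$ nearest to $f^*$ gives $\mathbb EZ_{\hat g}\le9n\varepsilon^2$. Jensen's inequality finishes the proof. ∎

Since $t_1=1$, we have $k_n=n\beta_n\ge1/2$. If $k\ge k_n+1$, then (6) and Theorem 2 with $\beta=\beta_n$ bound the risk by $C\beta_n$. So assume $k<k_n+1$, which gives $k/n\le3\beta_n$.

By Proposition 2 and Lemma 6, there is $C_1\ge3$ such that for every $\theta>0$,
$$\mathcal R_{n,k}(t)\le C\Big(\theta W+\frac kne^{C_1W}\Big).$$
Take $u=k/C_1$ and $\theta=\theta_{n,u}$, letting $\theta\downarrow0$ if $\Lambda_u\equiv0$. Since $\Lambda_{k/3}\le\Lambda_u$, equation (3) gives $W\le1+C_1^{-1}\log(1+n\theta/u)$. Therefore
$$\mathcal R_{n,k}(t)\le C\big(\theta+\Phi_n(u)+k/n\big).$$
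If $n\theta\ge u$, then $\theta\le\Phi_n(u)/\log2$. Otherwise $\theta\le k/n$. In both cases the risk is at most $C(\beta_n+\Phi_n(u))$. ∎

### B.6 Proof of Theorem 3: Lower Bound

Suppose that $P$ is uniform on $D\ge2$ points, and that $\mathcal F_k$ contains all mean-zero functions bounded by $\varepsilon$. Pair up the points, and let $g_l$ take the values $\varepsilon,-\varepsilon$ on the $l$-th pair and $0$ elsewhere. Then (F2) gives
$$\mathcal R_{n,k}(K_s)\ge c\min\{\varepsilon^2,D/n\}. \tag{8}$$

*The term $\beta_n$.* Let $m=\lfloor k_n+\frac12\rfloor\ge1$. On $m+1$ equally likely points, take $K_s(x,x')=\frac{\beta_n}2((m+1)\mathbf 1_{x=x'}-1)$. It has $m$ nonzero eigenvalues, all equal to $\beta_n/2$. For $j\le m$,
$$\sum_{i\ge j}t_i\ge\beta_n\sum_{i\ge j}\frac{t_i}{t_i+\beta_n}\ge\beta_n(k_n-j+1)\ge\frac{\beta_n}2(m-j+1).$$
The case $j=1$ also shows that $K_s(x,x)\le\kappa^2$. So this kernel lies in $\mathcal K(t)$. Now (8) applies with $\varepsilon^2=\beta_n/2$ and $D=m+1\ge n\beta_n$, and gives $\mathcal R_{n,k}(t)\ge c\beta_n$.

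For the other term we need many feature vectors, any $k+1$ of which are far from linearly dependent.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $v_1\ge v_2\ge\dots\ge0$ be summable, $\theta>0$, $q\ge2$ and $I=\sum_i\log(1+v_i/\theta)$. Suppose that $I\ge C_0q\max\{1,\log(1+v_1/\theta)\}$. Then there are $D=\lceil qe^{I/(48q)}\rceil$ vectors $a_l\in\ell^2$ with $a_{li}^2\le v_i$, such that*
$$\Big\|\sum_l\mu_la_l\Big\|^2\ge\frac{\theta I}{96}\|\mu\|_2^2\qquad\text{for all }\mu\in\mathbb R^D\text{ with at most }q\text{ nonzero entries}.$$

*Proof.* Let $a_{li}=\sqrt{v_i}\,\zeta_{li}$, with independent $\zeta_{li}$ uniform on $[-1,1]$. Fix a unit vector $\mu$. Then $Y=\|\sum_l\mu_la_l\|^2=\sum_iv_iZ_i^2$, where the $Z_i=\sum_l\mu_l\zeta_{li}$ are independent.

By (F3), $Z_i$ has density at most $1$. So for $b\ge0$,
$$\mathbb Ee^{-bZ_i^2}\le\int_{-1/2}^{1/2}e^{-bz^2}dz\le\int_{-1/2}^{1/2}\big(1+\tfrac23bz^2\big)^{-3/2}dz=(1+b/6)^{-1/2}\le(1+b)^{-1/12}.$$
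Hence $\mathbb Ee^{-Y/\theta}\le e^{-I/12}$.

Also, $Z_i$ is sub-Gaussian with variance proxy $1/3$, so $\mathbb Ee^{bZ_i^2}\le(1-2b/3)^{-1/2}\le e^b$ for $0\le b\le1$. Since $\sum_iv_i/(v_1+\theta)\le I$, we get $\mathbb Ee^{Y/(v_1+\theta)}\le e^I$. By Markov's inequality,
$$\theta I/24\le Y\le2(v_1+\theta)I \tag{9}$$
fails with probability at most $2e^{-I/24}$.

Let $\delta=\frac1{28}(1+v_1/\theta)^{-1/2}$, and take a $\delta$-net of the unit sphere in each $q$-dimensional coordinate subspace. The total number of net points is at most
$$(eD/q)^q(3/\delta)^q\le e^{I/48}(168e)^q(1+v_1/\theta)^{q/2}.$$
For large $C_0$, a union bound shows that with positive probability (9) holds at all of them. The map $\mu\mapsto\sum_l\mu_la_l$ then has norm at most $2\sqrt{2(v_1+\theta)I}$ on each subspace. Every unit vector in such a subspace therefore has
$$\sqrt Y\ge\sqrt{\theta I/24}-2\delta\sqrt{2(v_1+\theta)I}\ge\sqrt{\theta I/96}. \qquad∎$$

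*The term $\Phi_n$.* Let $u=C_2k$ for a large absolute integer $C_2$, and let $\theta=\theta_{n,u}$. We may assume $\theta>0$.

Suppose first that $n\theta<u$. If $t_u\ge\theta$, then $\mathcal N_t(\theta)\ge u/2>n\theta/2$. If $t_u<\theta$, then (3) gives
$$n\theta\log2\le\Lambda_u(\theta)\le\sum_{i\ge u}t_i/\theta\le2\mathcal N_t(\theta).$$
Either way $\mathcal N_t(\theta)\ge n\theta/3$, which forces $\theta\le3\beta_n$. Thus $\Phi_n(u)\le3\beta_n$, and the bound $c\beta_n$ suffices.

Suppose now that $n\theta\ge u$. Take $q=k+1$ and $v_i=\min\{t_i,t_u\}$. Then
$$I\ge u\log(1+v_1/\theta),\qquad I\ge\Lambda_u(\theta)=u\log(1+n\theta/u)\ge u\log2,$$
so Lemma 7 applies when $C_2$ is large.

Let $P$ be uniform on $\{1,\dots,D\}$, and take the kernel with features $(a_l-\bar a)/2$, where $\bar a$ is the mean of the $a_l$. It is centered and bounded by $\kappa^2$. Its covariance operator has $i$-th diagonal entry at most $t_i$. By Ky Fan's principle, the kernel lies in $\mathcal K(t)$.

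If $\mu$ has mass zero and at most $q$ atoms, then $\|\mu(\phi)\|_{\mathcal H}^2\ge\theta I\|\mu\|_1^2/(384q)$. So (8) holds with
$$\varepsilon^2=\frac{\theta I}{384q}\ge c\,\Phi_n(u).$$
For $C_2\ge192$, we also have $D\ge k(1+n\theta/u)^2$, and hence $D/n\ge\Phi_n(u)/C_2$. Therefore $\mathcal R_{n,k}(t)\ge c\,\Phi_n(C_2k)$. ∎

### B.7 Proof of Corollary 3

Let $u$ be either $Ck$ or $k/C$, with $C$ from Theorem 3.

(a) Here $\beta_n\asymp n^{-a/(a+1)}$. By (3), $\Phi_n(u)=\theta\Lambda_u(\theta)/u$ at $\theta=\theta_{n,u}$. This is at most $u^{-1}\sum_{i\ge u}t_i\lesssim k^{-a}$, which settles the range where $L=\log(n/k^{a+1})$ is bounded above.

For large $L$, use $\Lambda_u(R^{-a})\asymp R$, valid for $R\ge\max\{u,1\}$. At $\theta=R^{-a}$ with $R=bkL$ and $b$ fixed, the right side of (3) lies in $[uL/2,2uL]$ once $L$ is large. Comparing a small $b$ with a large one shows that the root has $R\asymp kL$. Hence $\Phi_n(u)\asymp R^{1-a}/k\asymp k^{-a}L^{1-a}$.

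(b) The upper bound follows from Theorem 2 and (6). For the lower bound, take $\tau=\frac1{2k}\sum_{i\ge2k}t_i\asymp k^{-a}$ in Proposition 1. That kernel lies in $\mathcal K(t)$, and every function in $\mathcal H+\mathbb R$ is at squared distance at least $\tau$ from $f$. The term $n^{-a/(a+1)}$ comes from (a).

(c) Here $\beta_n\asymp(\log n)/n$, and $\Lambda_u(e^{-z})\asymp z^2$ for $z\ge2u+2$. For $z\le\frac12\log n$, the right side of (3) at $\theta=e^{-z}$ has order $u\log n$. If $k/\log n$ is below a small constant, the root thus has $z\asymp\sqrt{k\log n}$, and $\Phi_n(u)\asymp e^{-z}\log n$. The remaining $k$ follow from monotonicity in $k$ and from $\mathcal R_{n,k}(t)\ge c/n$. ∎

### B.8 Proof of Theorem 4

Let $\Gamma=33k\log M$. Draw the target as $f=\Gamma^{-1/2}\sum_{s_i>0}\sqrt{s_i}\,g_i\psi_i$, with independent standard Gaussians $g_i$. Then $\Gamma\,\mathrm{Lip}_k(f)^2$ is a maximum of at most $M^{k+1}$ chi-square variables, each with at most $k$ degrees of freedom. Hence
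$$\Pr(f\notin\mathcal F_k)\le M^{k+1}2^{k/2}e^{-\Gamma/4}\le M^{-23k/4}<1/48.$$

Given the data, the coefficients $\langle f,\psi_i\rangle_P$ are jointly Gaussian. Their precision matrix has diagonal entries $a_i=\Gamma/s_i+\sigma^{-2}\sum_l\psi_i(x_l)^2$, with means $\bar a_i=\Gamma/s_i+n/\sigma^2$. Put
$$B=\sum_i1/\bar a_i=\frac{\sigma^2}n\,\mathcal N(\sigma^2\Gamma/n).$$
The posterior covariance has trace at least $\sum_i1/a_i$. By Cauchy–Schwarz, this is at least $B^2/\sum_i(a_i/\bar a_i^2)$. By Markov's inequality, the trace is at least $B/2$ with probability at least $1/2$.

Fix any estimator. Given the data, $Y=\|\hat f-f\|_P^2$ is the squared norm of a Gaussian vector. Its conditional mean is at least that trace, and its conditional second moment is at most three times its squared mean. By Paley–Zygmund, $Y$ is at least half its conditional mean with probability at least $1/12$.

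So the event that $Y\ge B/4$ and $f\in\mathcal F_k$ has probability at least $\frac1{24}-\frac1{48}=\frac1{48}$. The worst-case risk is therefore at least $B/192$. ∎

### B.9 Proof of Theorem 5

The next lemma holds for every kernel.

**Lemma 8.** *Let $f\in\mathcal F_k$, $1\le j\le k$ and $m=\lfloor(k+1)/(j+1)\rfloor$. There is $h\in\mathcal F_\infty$ with $\mathrm{Lip}_j(f-h)^2\le1/m$.*

*Proof.* For $|S|\le k+1$, let $h_S$ be the element of $\mathcal H$ of minimum norm such that $f-h_S$ is constant on $S$. Then $\|h_S\|_{\mathcal H}\le1$. For $S\subset S'$, we have $\|h_{S'}\|_{\mathcal H}^2=\|h_S\|_{\mathcal H}^2+\|h_{S'}-h_S\|_{\mathcal H}^2$.

Start with $S=\emptyset$. If $\mathrm{Lip}_j(f-h_S)^2>1/m$, add the atoms of a violating measure $\mu$ to $S$, and call the result $S'$. Since $\mu(h_{S'}-h_S)=\mu(f-h_S)$, the squared norm increases by more than $1/m$. This cannot happen $m$ times. ∎

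Below, constants depend on $r,d,\sigma$. Put
$$R=\big\lceil\max\{n^{1/(2r+d)},(n/k)^{1/(2\gamma+d)}\}\big\rceil.$$
Both $R^d/n$ and $\max\{R^{-2r},R^{-2\gamma}/k\}$ have the order stated in the theorem.

*Upper bound.* Apply Lemma 8 with $j=\min\{k,\lceil\alpha\rceil\}$. Then $f^*=h+g$, where $h\in\mathcal F_\infty$ and $\mathrm{Lip}_j(g)^2\le C/k$. A $j$-th finite difference with step $v$ is a measure $\mu$ with mass zero and at most $j+1$ atoms. Since $j\ne\alpha$, for $|v|\le1$ it satisfies
$$\|\mu(\phi)\|_{\mathcal H}^2=\sum_{\omega\ne0}|\omega|^{-2r}|e^{2\pi\mathrm i\,\omega\cdot v}-1|^{2j}\le C|v|^{2\gamma}.$$
Let $g_\omega$ be the Fourier coefficients of $g$. By Parseval,
$$\sum_\omega|g_\omega|^2|e^{2\pi\mathrm i\,\omega\cdot v}-1|^{2j}\le C|v|^{2\gamma}/k.$$
Averaging over $|v|\le1/R$ gives $\sum_{|\omega|>R}|g_\omega|^2\le CR^{-2\gamma}/k$. The same tail for $h$ is at most $R^{-2r}$. Estimate each coefficient of $f^*$ with $|\omega|\le R$ by $\frac1n\sum_ly_le^{-2\pi\mathrm i\,\omega\cdot x_l}$, and the others by zero. The total variance is at most $CR^d/n$, which proves the upper bound.

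*Lower bound.* Fix a nonzero smooth function $b$ with mean zero and compact support in $(0,1)^d$. Consider
$$f(x)=\varepsilon\sum_{z\in\{0,\dots,R-1\}^d}\pm\,b(Rx-z).$$
A sum $g$ of $m$ of these bumps has $\sum_\omega|\omega|^{2p}|g_\omega|^2\le Cm\varepsilon^2R^{2p-d}$ for $p=0$ and $p=\lceil r\rceil$, because the supports are disjoint. Hölder's inequality extends this to $p=r$. On any $k+1$ points, $f$ agrees with a sum of at most $\min\{k+1,R^d\}$ bumps. Hence
$$\mathrm{Lip}_k(f)^2\le C\min\{k,R^d\}\,\varepsilon^2R^{2\alpha}.$$

If $k<\alpha$, there is a second bound. Given $k+1$ points, cut the torus in each coordinate at the midpoint of their largest gap. They then lie in a unit cube, at distance at least $1/(2k+2)$ from its boundary. Multiply the polynomial from (F4) by a fixed smooth cutoff that equals $1$ on this inner cube and vanishes near the boundary. The product is smooth on the torus and interpolates $f$ at the given points. Modulo constants, its RKHS norm is at most $C\|f\|_{C^k}$. Thus $\mathrm{Lip}_k(f)\le C\varepsilon R^k$.

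In all cases, every choice of signs gives $f\in\mathcal F_k$ when $\varepsilon^2=c\max\{R^{-2r},R^{-2\gamma}/k\}$. By (F2), the risk is at least $c\min\{\varepsilon^2,R^d/n\}$, which has the stated order. ∎
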